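# $k$-convex extensions of incomplete cooperative games: universality and unconditional lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an incomplete cooperative game only some coalitions have a known worth. Bok and Černý showed that, when the upper vector is known, 1-convex extendability can be checked one coalition at a time and the extensions form a translated orthant. The 1-convex games are the first level of Driessen's hierarchy of $k$-convex games. We study the higher levels, for fixed $k$.

The $k$-convex extensions of an $n$-player game are described by a linear program with $O(n^k)$ constraints besides the data. We prove that this program is universal. Take a system of additive equations in $q^m$ unknowns from $[0,1]$, generated by local rules of bounded width. Up to translation and sign, its solution set is a coordinate projection of the set of $(m+O(1))$-convex extensions of a game with $O(q)$ players. In that game only the grand coalition, the upper vector and the coalitions of bounded size are known.

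The following consequences hold for every sufficiently large fixed $k$, without complexity assumptions. No deterministic multitape Turing machine decides $k$-convex extendability in time $O(n^{k-19})$, even if the known coalitions are exactly those with at most $18$ or at least $n-1$ players. If part of the upper vector may be unknown, no such machine approximates in time $O(n^{k-21})$, within $v(N)/10$ per player, the $\tau$-value, the nucleolus or a core element of some extension, or any average of these. The exact payoff of a player can then require $\Omega(n^{k-19})$ binary digits.

## 1 Introduction

A cooperative game with $n$ players consists of $2^n$ numbers, and usually few of them are available. Willson [20] proposed to work directly with a partially defined characteristic function. Masuya and Inuiguchi [15] studied the set of all completions lying in a given class of games. This approach has since been applied to positive and convex games [7], to player-centered information [8] and to the approximation of solution concepts [5]. For each class, one wants to know which completions exist and which payoffs they justify.

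Bok and Černý [4] treated both questions for 1-convex games. They introduced the *average value*, obtained by applying a solution concept to the centre of gravity of the extreme extensions. A related averaging principle appears in [6]. For games with defined upper vector, they found that extendability amounts to one inequality per known coalition and that there is a single extreme extension.

Driessen [12, 13] placed 1-convexity at the bottom of a hierarchy of $k$-convex games, whose level $k=n$ is ordinary convexity. It is natural to ask how much of this simplicity survives on the way up. One could hope for a criterion, or at least a payoff rule, whose cost is a fixed polynomial in the amount of data on each level. We show that neither exists.

### 1.1 Results and structure of the paper

- Section 2 discusses motivation and related work. Section 3 gives the definitions and describes the $k$-convex extensions of an arbitrary incomplete game by a linear program (Theorem 1).
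- Section 4 concerns games in which exactly the small coalitions and the coalitions of at least $n-1$ players are known.
  - Subsection 4.1 proves the universality theorem (Theorem 2). In particular, every rational polytope in a unit cube arises from a set of $24$-convex extensions (Corollary 1).
  - Subsection 4.2 shows that, for large fixed $k$, extendability cannot be decided in deterministic time $O(n^{k-19})$ (Theorem 3). The input has only $O(n^{18})$ entries, whatever $k$ is.
- Section 5 treats values when part of the upper vector is unknown. It gives lower bounds on time and on output length for every rule that keeps each player between their own worth and their utopia payoff in some extension (Theorem 4).
- Section 6 concludes with open questions.

## 2 Motivation

**Between 1-convexity and convexity.** The core of a $k$-convex game is nonempty and is determined by the coalitions with fewer than $k$ or at least $n-1$ players [12]. These classes therefore look well suited to incomplete information. Our results concern the case in which the known small coalitions stop well short of size $k$.

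**Set functions.** The closest computational work is on extending partial functions to submodular ones. Seshadhri and Vondrák [17] gave certificates of non-extendability. Bhaskar and Kumar [3] gave further certificates and algorithms for special cases, and proved that subadditive extension is coNP-complete. Submodular extension corresponds to $k=n$, about which we make no claim.

Fixed $k$ has its own difficulty. Few coalitions lie inside the known small ones, so long chains of deductions must come from the $k$-convexity condition itself. That condition treats all coalitions of size $k$ alike. Lemma 1 shows how to make it act selectively.

**Computational aspects.** Unconditional lower bounds of the form $n^{\Omega(k)}$ are known for pebble games, by Adachi, Iwata and Kasai [1] and by Berkholz [2], whose exponent is $(k-3)/12$. Like theirs, our time bounds rest on the time hierarchy theorem. We also use alternation [9] and the dyadic organisation of tapes due to Hennie and Stearns [14] and to Pippenger and Fischer [16]. Our reduction loses only an additive constant in the exponent.

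**Universality.** Theorem 2 is in the spirit of the theorem of De Loera and Onn [11] on transportation polytopes, except that the represented system may have many more unknowns than the game has data. We store the unknowns in the marginal contributions of one player and constrain them through modular pairs. This is a real-valued form of the idea behind Crapo's single-element extensions of matroids [10].

## 3 Preliminaries

We write $S+i$ for $S\cup\{i\}$, $S-i$ for $S\setminus\{i\}$, and $\mathbf 1(\cdot)$ for the indicator of a condition. The parameters $k,m,\omega$ below are fixed. Constant factors may depend on them, but the degrees of unspecified polynomials never depend on $k$ or $m$.

### 3.1 Set functions

For $i\notin S$, put $\partial_if(S)=f(S+i)-f(S)$. A function $f$ is *submodular* if $\partial_i\partial_jf(S)\le0$ for all distinct $i,j\notin S$. Equivalently, every $\partial_if$ is nonincreasing. A *polymatroid* is a nondecreasing submodular function with $f(\emptyset)=0$. A polymatroid $\rho$ on $N$ is *$k$-spanning* if $\rho(S)=\rho(N)$ whenever $|S|\ge k$.

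We use two elementary facts. The minimum of a nondecreasing submodular function and a constant is submodular. A nonincreasing function $h$ with values in $[0,M]$ satisfies $\partial_i\partial_jh\le M$.

### 3.2 Classical cooperative games

A *game* is a function $w\colon2^N\to\mathbb R$ with $w(\emptyset)=0$, where $|N|=n$. It is *convex* if $-w$ is submodular. Its *upper vector* and *gap function* are
$$b^w_i=w(N)-w(N-i),\qquad g^w(S)=b^w(S)-w(S).$$
Note that $g^w(N-i)=g^w(N)$ for every $i$.

**Definition 1** ([12, 13]). Let $\rho^w(S)=g^w(S)$ if $|S|<k$, and $\rho^w(S)=g^w(N)$ otherwise. The game $w$ is *$k$-convex* if $g^w\ge\rho^w$ and $\rho^w$ is submodular. The class of these games is denoted by $C^n_k$.

In other words, the *$k$-cover* $b^w-\rho^w$ is convex and majorises $w$. For $k=1$ this says that $0\le g^w(N)\le g^w(S)$ for all nonempty $S$.

We assume $k<n$ throughout. If $w$ is $k$-convex, then $\partial_i\rho^w(S)\ge\partial_i\rho^w(N-i)=0$, so $\rho^w$ is a $k$-spanning polymatroid. Conversely, let $b\in\mathbb R^n$ and let $\rho$ be a $k$-spanning polymatroid. Then $w=b-\rho$ is $k$-convex, with $b^w=b$ and $\rho^w=\rho$.

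### 3.3 Incomplete cooperative games

An *incomplete game* $(N,\mathcal K,v)$ consists of a family $\mathcal K\subseteq2^N$ containing $\emptyset$ and a function $v\colon\mathcal K\to\mathbb R$ with $v(\emptyset)=0$. As an input, it is given by the list of its known values. The set of $k$-convex games agreeing with $v$ on $\mathcal K$ is denoted by $C_k^n(v)$. The game is *$C_k^n$-extendable* if this set is nonempty.

**Theorem 1.** *Let $\mathcal P$ be the polyhedron of pairs $(b,\rho)$ such that $\rho$ is a $k$-spanning polymatroid and $b(S)-\rho(S)\ge v(S)$ for all $S\in\mathcal K$, with equality if $|S|<k$ or $|S|\ge n-1$. Let $\mathcal E=\{S\notin\mathcal K: k\le|S|\le n-2\}$. Then $C^n_k(v)$ is affinely isomorphic to $\mathcal P\times\mathbb R_{\ge0}^{\mathcal E}$.*

*Proof.* Given $(b,\rho)\in\mathcal P$ and $\beta\ge0$, let $w=v$ on $\mathcal K$, let $w(S)=b(S)-\rho(S)-\beta_S$ on $\mathcal E$, and let $w=b-\rho$ elsewhere. Then $b^w=b$, $\rho^w=\rho$ and $g^w\ge\rho$, so $w\in C_k^n(v)$. The inverse map sends $w$ to $(b^w,\rho^w)$ and the restriction of $g^w-\rho^w$ to $\mathcal E$. ∎

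The polyhedron $\mathcal P$ has $O(n^k)$ unknowns and $O(n^k+|\mathcal K|)$ constraints, with coefficients $0,\pm1$. Hence extendability is decidable in time polynomial in $n^k$ and the input length. If the known values are polynomially bounded integers, Cramer's rule shows that each value of an extreme game is a fraction with $O(n^k\log n)$ digits.

### 3.4 Local systems

Let $\Sigma$ be an alphabet of size $q$. For $y\in\Sigma^m$, $P\subseteq\{1,\dots,m\}$ and a *pattern* $\alpha\in\Sigma^P$, let $y[\alpha]$ be $y$ with its coordinates in $P$ overwritten by $\alpha$.

**Definition 2.** A *local system of width $\omega$* has unknowns $\xi(y)\in[0,1]$, $y\in\Sigma^m$. It consists of rules of the two forms
$$\xi(y[\alpha])+\xi(y[\alpha'])=\xi(y[\alpha''])\ \text{ for all }y,\qquad\qquad \xi(y[\alpha])=1\ \text{ for all }y .$$
The patterns of each rule belong to a common $\Sigma^P$ with $|P|\le\omega$.

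Such a system has $q^m$ unknowns but only $O(q^{3\omega})$ rules.

## 4 Incomplete games with known small coalitions

In this section the known coalitions are
$$\mathcal K_c=\{S\subseteq N:\ |S|\le c\ \text{ or }\ |S|\ge n-1\},\qquad 4\le c<k .$$
These games have defined upper vector in the sense of [4]. Two set functions *match* if they agree on $\mathcal K_c$.

### 4.1 Description of the set of $C^n_k$-extensions

By submodularity, the known values bound the marginals of $\rho^w$ from above. We first show how to obtain lower bounds. We then combine the two kinds of bounds to fix $\rho^w$ on many unknown coalitions. Finally, we encode a local system in the marginals of one further player.

#### Lower bounds on marginals

Let $W$ be a finite set with $|W|\ge2$ and let $M$ be a positive integer. For each $j\in W$, fix a set $U_j\subseteq W-j$ and a nonincreasing function $\ell_j\colon2^W\to\{0,\dots,M\}$ that depends only on $S\cap U_j$.

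Form $N$ by adding to $W$ a *twin* $j^*$ of each $j\in W$, two players $e_1,e_2$, and $k$ *idle* players. Functions on $2^W$ are extended to $2^N$ by ignoring the new players. Put $\mu=M|W|^2$, $r=2\mu k$, and
$$\gamma_j(S)=\mathbf 1(j\in S)\,\ell_j(S)+M\Big(|W|\,|S\cap U_j|-\tbinom{|S\cap U_j|}2\Big),$$
$$\phi_j(S)=\mu|S|+\mathbf 1(e_1\notin S)\,\gamma_j(S)+\mu\,\mathbf 1(e_2\notin S,\ j\in S).$$
On $U_j$, the second summand of $\gamma_j$ has marginals at least $M$ and second differences $-M$. Hence $\gamma_j$ is a polymatroid, with $\gamma_j\le\mu$ and $\partial_j\gamma_j=\ell_j$. Each summand of $\phi_j$ is then submodular, and the term $\mu|S|$ makes $\phi_j$ nondecreasing.

For any $f\colon2^W\to[0,M]$ and any set $S$ without twins, define
$$\rho_f(S)=\min\{r,\ 2\mu|S|+f(S)\},\qquad \rho_f(S+j^*)=\min\{r,\ \mu(k+1)+\phi_j(S)\}.\tag{1}$$
On sets with at least two twins, put $\rho_f=r$. Note that $\rho_f(S)=2\mu|S|+f(S)$ if $S$ has no twins and $|S|<k$.

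**Lemma 1.**

1. *If $f$ is a polymatroid and $\partial_jf\ge\ell_j$ for all $j\in W$, then $\rho_f$ is a $k$-spanning polymatroid.*
2. *For arbitrary $f$, let $\rho$ be a $k$-spanning polymatroid that matches $\rho_f$. If $S\subseteq W-j$, $|S|\le k-4$ and $|S\cap U_j|\le c-4$, then $\partial_j\rho(S)\ge2\mu+\ell_j(S)$.*

*Proof.* 1. We have $\rho_f(\emptyset)=0$, and $\rho_f=r$ on all sets of size at least $k$. So it suffices to check the second differences at each set $S$. For two non-twins they are nonpositive, because both expressions in (1) truncate nondecreasing submodular functions. On sets that already contain a twin, the marginal of a further twin is $r-\rho_f(S)$, which is nonincreasing there.

Now let $S$ have no twins. For a non-twin $i$ we need $\partial_i\rho_f(S+j^*)\le\partial_i\rho_f(S)$. If $|S|\ge k-1$, the left side is zero. Otherwise the right side is $2\mu+\partial_if(S)$ and the left side is at most $\partial_i\phi_j(S)$. The latter is at most $2\mu+\ell_j(S)$ for $i=j$, and at most $2\mu$ for $i\ne j$.

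For two twins we need $\rho_f(S+i^*)+\rho_f(S+j^*)\ge r+\rho_f(S)$. If $|S|\ge k-1$, the left side is $2r$. Otherwise it is at least $2\mu(k+1+|S|)\ge r+2\mu|S|+f(S)$.

2. Put $S_0=S\cap U_j$. Every player $i$ that is idle or lies in $S\setminus S_0$ has the known marginal $\partial_i\rho(\{j^*\})=\mu$. By submodularity,
$$\rho(S+j^*)\le\rho(S_0+j^*)+\mu|S\setminus S_0|\le\mu(k+1+|S|)+\gamma_j(S_0).\tag{2}$$
By (1), adding $e_1$ and $e_2$ to $S_0+j+j^*$ raises $\rho$ by at most $\mu-\gamma_j(S_0+j)$, since both sets involved have size at most $c$. The same bound therefore holds for $S+j+j^*$. Adding $k-4-|S|$ idle players then gives a set of size $k$, so
$$r\le\rho(S+j+j^*)+\mu-\gamma_j(S_0+j)+\mu(k-4-|S|).\tag{3}$$
From (2) and (3) we get $\partial_j\rho(S)\ge\partial_j\rho(S+j^*)\ge2\mu+\ell_j(S_0)=2\mu+\ell_j(S)$. ∎

#### Sums of local functions

Let $V$ consist of $d$ disjoint nonempty *registers* and a bounded number of *extra* players. Assume $c\ge11$ and $k\ge d+9$. We use the following terms.

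- A *configuration* is a set consisting of one player from each register.
- A subset of $V$ is *thin* if it has at most four players outside some configuration.
- A *window* is the union of at most $c-9$ registers and all extra players.
- A function on $2^V$ is *local* if it depends only on the intersection with one window.

A thin set has at most $k-5$ players, and at most $c-5$ of them lie in any window.

Let $u$ be a submodular function that is a sum of boundedly many integer-valued local functions vanishing on $\emptyset$. Let $\ell\colon2^V\to\{0,1,2\}$ be local and nonincreasing. Call a function $h$ *compatible* if
$$h\text{ is nonincreasing},\qquad h\ge\ell,\qquad u+h\text{ is submodular}.\tag{4}$$

**Lemma 2.** *There are a set $N\supseteq V$ of size $O(|V|)$, a player $p\in N\setminus V$, an integer-valued function $\psi$ on $2^V$, and a function $\sigma_h$ on $2^N$ for each $h\colon2^V\to[0,2]$, with the following properties.*

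1. *For thin $S$ we have $\sigma_h(S+p)=\psi(S)+h(S)$. The restriction of $\sigma_h$ to $\mathcal K_c$ depends only on the values of $h$ on sets of size at most $c$.*
2. *If $h$ is compatible, then $\sigma_h$ is a $k$-spanning polymatroid.*
3. *For arbitrary $h$, if a $k$-spanning polymatroid $\rho$ matches $\sigma_h$, then $h'(S)=\rho(S+p)-\psi(S)$ satisfies (4) on the family of thin sets.*

*Proof.* We first rewrite $u$. Assign each pair of players to a window containing it. This writes $\binom{|S|}2$ as a sum of local supermodular functions $\kappa_1,\kappa_2,\dots$. For a large integer $\Lambda$, list the functions $\Lambda\kappa_i$, then the summands of $u$, and then the functions $-\Lambda\kappa_i$.

Every tail of this list has a submodular sum. Indeed, that sum is either $u$ minus some of the $\Lambda\kappa_i$, or part of $u$ minus $\Lambda\binom{|S|}2$, or a sum of some of the $-\Lambda\kappa_i$.

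To each term, add a large multiple of the number of players of $S$ in its window. We obtain nondecreasing local functions $u_1,\dots,u_T$, with windows $V_1,\dots,V_T$, whose tail sums are submodular. Their total $\tilde u$ differs from $u$ by an additive function.

Let $Z=\{z_1,\dots,z_T\}$ and $p$ be new players, and put $W=V\cup Z\cup\{p\}$. Let $t(S)$ be the largest $t$ with $z_t\in S$, or $0$ if there is none. With $\lambda=T|V|^2+2$, define
$$f(S)=\sum_{t\le t(S)}u_t(V)+\sum_{t>t(S)}u_t(S\cap V)+\lambda|S|+\mathbf 1(p\in S)\Big(h(S\cap V)-2|S\cap Z|\tbinom{|S\cap V|}2\Big).$$
Take the lower bounds
$$\begin{aligned}
\ell_i(S)&=\lambda\,\mathbf 1(p\notin S)\qquad(i\in V),\\
\ell_{z_t}(S)&=\lambda\,\mathbf 1(p\notin S)+\mathbf 1\big(t(S-z_t)<t\big)\big(u_t(V)-u_t(S\cap V)\big),\\
\ell_p(S)&=\mathbf 1(S\cap Z=\emptyset)\,\big(\lambda+\ell(S\cap V)\big).
\end{aligned}$$
Each is nonincreasing and depends only on $Z+p$ and at most one window. With $M=\tilde u(V)+\lambda|W|+2$, put $\sigma_h=\rho_f$ and $\psi(S)=\tilde u(S)+(\lambda+2\mu)(|S|+1)$. Property 1 follows from (1).

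*Property 2.* The last bracket in $f$ lies in $[2-\lambda,2]$, and the $u_t$ are nondecreasing. This gives $\partial_jf\ge\ell_j\ge0$ for all $j\in W$. The marginal $\partial_pf$ is nonincreasing, and so is
$$\partial_{z_t}f(S)=\lambda+\sum_{t(S)<t'\le t}\big(u_{t'}(V)-u_{t'}(S\cap V)\big)-2\cdot\mathbf 1(p\in S)\tbinom{|S\cap V|}2 .$$
It remains to show that $\partial_i\partial_jf(S)\le0$ for $i,j\in V$.

- If $p\notin S$, this is the submodularity of a tail sum.
- If $p\in S$ and $S\cap Z=\emptyset$, it is the submodularity of $u+h$.
- If $p\in S$ and $S\cap Z\neq\emptyset$, the tail sum is submodular and the last bracket contributes $\partial_i\partial_jh-2|S\cap Z|\le0$.

So $f$ is a polymatroid, and Lemma 1(1) applies.

*Property 3.* The function $f'(S)=\rho(S)-2\mu|S|$ on $2^W$ is submodular and equals $f$ on sets of size at most $c$. Let $S$ be thin, and read $S+z_0$ as $S$. Then
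$$\begin{aligned}
\partial_if'(S'+z_T)&=\lambda &&(i\in S,\ S'\subseteq S-i),\\
\partial_{z_{t-1}}f'(S+z_t)&=\lambda &&(2\le t\le T),\\
\partial_{z_t}f'(S+z_{t-1})&=\lambda+u_t(V)-u_t(S) &&(1\le t\le T).
\end{aligned}$$
In each line, "$\ge$" is Lemma 1(2). The inequality "$\le$" follows by submodularity from the known marginals at $\{z_T\}$, at $\{z_t\}$ and at $(S\cap V_t)+z_{t-1}$, respectively.

The function $f$ satisfies the same equalities. Build $S+z_T$ from $\{z_T\}$ one player at a time, and continue along
$$S+z_T,\quad S+z_T+z_{T-1},\quad S+z_{T-1},\quad\dots,\quad S+z_1,\quad S .$$
The increments of $f$ and $f'$ agree at every step, so $f'(S)=f(S)=\tilde u(S)+\lambda|S|$.

Consequently $h'=\partial_pf'-\lambda$ on thin sets. This function is nonincreasing by submodularity, and it is at least $\ell$ by Lemma 1(2). Finally, $u+h'$ differs from $S\mapsto\rho(S+p)$ by an additive function and a constant. ∎

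#### Encoding a local system

Fix a local system of width $\omega\ge1$ on $\Sigma^m$. Put $c=4\omega+10$ and $d=m+3\omega+1$.

**Gates.** We use two unknown functions $\xi_+,\xi_-$ on $\Sigma^m$ and the constant functions $\xi_0=0$, $\xi_1=1$, $\xi_2=2$. The five indices are called *sources*. Let $a_1,a_2$ be two players.

A *gate* consists of a set $P$ of at most $\omega$ coordinates and, for each $B\subseteq\{a_1,a_2\}$, a source $o_B$ and a pattern $\alpha_B\in\Sigma^P$. It *holds* if the function $B\mapsto\xi_{o_B}(y[\alpha_B])$ is nonincreasing and submodular for every $y$. We list its entries in the order $\emptyset,\{a_1\},\{a_2\},\{a_1,a_2\}$. The patterns of constant entries are arbitrary.

The two gates
$$\big(2,\ \xi_-(y),\ \xi_+(y),\ 0\big),\qquad\big(\xi_-(y),\ 1,\ 1,\ \xi_+(y)\big)$$
hold exactly when $0\le\xi_+\le1$ and $\xi_-=2-\xi_+$. Given these, a rule of the first form for $\xi_+$ is equivalent to the two gates
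$$\big(\xi_+(y[\alpha'']),\ \xi_+(y[\alpha]),\ \xi_+(y[\alpha']),\ 0\big),\qquad\big(2,\ \xi_-(y[\alpha]),\ \xi_-(y[\alpha']),\ \xi_-(y[\alpha''])\big).$$
A rule of the second form is equivalent to the gate $(1,\xi_+(y[\alpha]),1,1)$. Thus all gates hold if and only if $\xi_+$ solves the system and $\xi_-=2-\xi_+$. There are at most $2^{m+2}q^{3\omega}$ gates.

**Registers.** There are $m$ *data* registers, each a copy of $\Sigma$. There are $3\omega$ *name* registers of size $2^{m+2}q$. Assign to every joint content $\nu$ of the name registers a gate $(P_\nu,o_{\nu,B},\alpha_{\nu,B})$, so that all gates occur. Finally, the *mode* register has ten players: the five sources, four symbols $\langle B\rangle$ for $B\subseteq\{a_1,a_2\}$, and a symbol $*$. A configuration is thus a triple $x=(o,\nu,y)$.

For a function $\eta(x;A)$ of a configuration $x$ and a set $A\subseteq\{a_1,a_2\}$, consider the requirements that $\eta$ be unchanged by the following operations.

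- (E1) Changing $A$, if $o\ne*$.
- (E2) Changing one name register, if $o\in\{+,-\}$.
- (E3) Changing one data register in $P_\nu$, if $o$ is one of the symbols $\langle B\rangle$.
- (E4) Switching the mode between $\langle B\rangle$ and $o_{\nu,B}$, if $y$ agrees with $\alpha_{\nu,B}$ on $P_\nu$.
- (E5) Switching the mode between $*$ and $\langle A\rangle$.

**Links.** We record these requirements as triples $(U,X,R)$, called *links*.

For a link of the *first kind*, choose a set $P$ of at most $\omega$ coordinates. Let $U$ consist of $a_1,a_2$, the mode and name registers, and the data registers in $P$. Choose a register $X\subseteq U$. Let $R$ be the family of sets $(x\cup x'\cup A)\cap U$ such that the configurations $x,x'$ differ exactly in $X$ and one of (E2)–(E5) requires $\eta(x;A)=\eta(x';A)$. Here (E3) and (E4) count only when $P_\nu=P$. Every instance of (E2)–(E5) is recorded in some link, and a recorded instance does not depend on the registers outside $U$.

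There are two links of the *second kind*, one for each $a\in\{a_1,a_2\}$. Here $U$ is the mode register together with $a$, $X=\{a\}$, and $R=\{\{o,a\}:o\ne*\}$.

For every link add a player $s$, called its *sink*, and denote the link by $(U_s,X_s,R_s)$. The extra players of $V$ are $a_1,a_2$ and the sinks. Say that $s$ *ties* $(K,i)$ if $i\in X_s\setminus K$, the set $K$ meets every register, and $(K+i)\cap U_s\in R_s$.

**The functions $u$ and $\ell$.** Call a pair of players *ordinary* unless it is $\{a_1,a_2\}$ or has the form $\{s,i\}$ with $i\in X_s$. We use the following counts.

- $\operatorname{ord}(S)$ is the number of ordinary pairs in $S$.
- $\operatorname{emp}_s(S)$ is the number of registers other than $X_s$ that are disjoint from $S$.
- $\operatorname{dbl}(S)$ is the number of registers containing at least two players of $S$.
- $\operatorname{snk}(S)$ is the number of sinks of the first kind in $S$.

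For a large integer $\Lambda_0$, put
$$\begin{aligned}u(S)={}&-\Lambda_0\operatorname{ord}(S)-\mathbf 1(a_1,a_2\in S)\big(2\operatorname{dbl}(S)+4\operatorname{snk}(S)\big)\\&+2\sum_{\text{sinks }s\in S}\Big(\mathbf 1(S\cap U_s\in R_s)-|S\cap X_s|\big(1+\operatorname{emp}_s(S)\big)\Big).\end{aligned}$$
Windows may contain $c-9=4\omega+1$ registers, so $u$ is a sum of boundedly many local functions. Its second differences are as follows.

- (D1) For an ordinary pair, $\partial_i\partial_ju\le-2$, by the choice of $\Lambda_0$.
- (D2) For $i\in X_s$,
$$\partial_s\partial_iu(K)=2\big(\mathbf 1((K+i)\cap U_s\in R_s)-\mathbf 1(K\cap U_s\in R_s)-1-\operatorname{emp}_s(K)\big).$$
All members of $R_s$ contain equally many players of $X_s$. So this equals $0$ if $s$ ties $(K,i)$, and is at most $-2$ otherwise.
- (D3) We have $\partial_{a_1}\partial_{a_2}u(K)\le-2\operatorname{dbl}(K)$, with value $0$ if $K$ is a configuration. Indeed, in the last sum a sink of the first kind contributes at most $4$, and a sink of the second kind contributes $0$.

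In particular, $u$ is submodular.

Let $\ell(S)=0$ if $S$ contains a sink or a mode other than $1$ and $2$. For the remaining sets, let $\ell(S)=1$ if $S$ contains mode $1$, and $\ell(S)=2$ otherwise.

Let $h_0(S)=0$ if $S$ contains a sink or mode $0$. For the remaining sets, let $h_0(S)=1$ if $S$ contains mode $1$, and $h_0(S)=2$ otherwise. Finally, fix a name $\nu_0$ and put $x_y=(+,\nu_0,y)$.

**Lemma 3.**

1. *For every solution $\xi$ there is a compatible $h\colon2^V\to[0,2]$ that equals $h_0$ on sets of size less than $d$ and satisfies $h(x_y)=\xi(y)$ for all $y$.*
2. *If $h'$ satisfies (4) on thin sets and equals $h_0$ on singletons, then $y\mapsto h'(x_y)$ is a solution.*

*Proof.* 1. Put $\xi_+=\xi$ and $\xi_-=2-\xi$, and define
$$\eta(o,\nu,y;A)=\begin{cases}\xi_o(y)&\text{if $o$ is a source},\\ \xi_{o_{\nu,B}}(y[\alpha_{\nu,B}])&\text{if }o=\langle B\rangle,\\ \xi_{o_{\nu,A}}(y[\alpha_{\nu,A}])&\text{if }o=*.\end{cases}$$
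This function satisfies (E1)–(E5). It is nonincreasing and submodular in $A$ because the gates hold.

Let $h(S)$ be the minimum of $h_0(S)$ and all numbers $\eta(x;S\cap\{a_1,a_2\})$ with $x\subseteq S$. Then $h$ is nonincreasing, $h\ge\ell$, and $h$ has the required values. If $S$ has no sink and meets every register, the term $h_0(S)$ can be omitted from the minimum.

Since $\partial_i\partial_jh\le2$, properties (D1)–(D3) leave two cases in which the submodularity of $u+h$ must be checked. In both, $h$ vanishes on all four sets involved if $K$ contains a sink. So assume that it does not.

Suppose that $s$ ties $(K,i)$. Then $\partial_s\partial_ih(K)=h(K)-h(K+i)$. For a link of the first kind, every configuration in $K+i$ that uses $i$ differs only in $X_s$ from a configuration in $K$, and the two have equal $\eta$ by the definition of $R_s$. For a link of the second kind, the only mode in $K$ differs from $*$, so (E1) applies. In either case $h(K)=h(K+i)$.

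Suppose that the pair is $\{a_1,a_2\}$ and $\operatorname{dbl}(K)=0$. If $K$ misses a register, then $h(K\cup A)$ does not depend on $A$. Otherwise $K$ is a configuration, and $h(K\cup A)=\eta(K;A)$ is submodular in $A$.

2. Monotonicity and $h'\ge\ell$ show that $h'$ vanishes on thin sets containing a sink. Let $K$ contain no sink, let $s$ tie $(K,i)$, and let $K+i+s$ be thin. Then (D2) gives
$$0\ge\partial_s\partial_i(u+h')(K)=h'(K)-h'(K+i)\ge0 .$$
Put $\eta(x;A)=h'(x\cup A)$. The links of the second kind give (E1). For an instance $x,x',A$ of (E2)–(E5), the set $x\cup x'\cup A\cup\{s\}$ is thin. Hence both $\eta(x;A)$ and $\eta(x';A)$ equal $h'(x\cup x'\cup A)$. So $\eta$ satisfies (E1)–(E5).

For $o\in\{+,-\}$, the value $\eta(o,\nu,y;A)$ therefore depends only on $y$. Call it $\xi_o(y)$. For $o\in\{0,1,2\}$, we have $o=\ell(x\cup A)\le\eta(x;A)\le h_0(\{o\})=o$. Applying (E5), (E3) and (E4) in turn yields
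$$\eta(*,\nu,y;A)=\xi_{o_{\nu,A}}(y[\alpha_{\nu,A}]).$$
The left side is nonincreasing in $A$, and it is submodular in $A$ by (D3). Thus all gates hold, and $\xi_+(y)=h'(x_y)$ is a solution. ∎

**Theorem 2.** *Fix $\omega\ge1$, $m\ge\omega+10$ and $k\ge m+3\omega+10$, and let $c=4\omega+10$. For every local system of width $\omega$ on $\Sigma^m$, with $|\Sigma|=q$, there are an incomplete game $(N,\mathcal K_c,v)$ with $n=\Theta(q)$ players, coalitions $S_y$ of size less than $k$, and integers $C_y$, such that*
$$\Big\{\big(C_y-w(S_y)\big)_{y\in\Sigma^m}\ :\ w\in C_k^n(v)\Big\}$$
*is exactly the set of solutions of the system. The known values are integers bounded by a polynomial in $q$. They can be computed in time polynomial in $q$, of degree depending only on $\omega$.*

*Proof.* We have $c<d$ and $k\ge d+9$. Apply Lemma 2 to $u$ and $\ell$. Put $b_i=\sigma_{h_0}(\{i\})$ and $v=b-\sigma_{h_0}$ on $\mathcal K_c$. Put $S_y=x_y+p$ and $C_y=b(S_y)-\psi(x_y)$.

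Given a solution $\xi$, take $h$ from Lemma 3(1). By Lemma 2, $\sigma_h$ is a $k$-spanning polymatroid that matches $\sigma_{h_0}$. Hence $w=b-\sigma_h$ lies in $C^n_k(v)$, and $C_y-w(S_y)=\xi(y)$.

Conversely, let $w\in C_k^n(v)$. Then $b^w=b$, and $\rho^w$ matches $\sigma_{h_0}$. The function $h'$ given by Lemma 2(3) equals $h_0$ on singletons. By Lemma 3(2), the numbers $h'(x_y)=C_y-w(S_y)$ form a solution.

The "large" constants only have to dominate first or second differences of functions defined before them. They can therefore be chosen polynomial in $q$, of an absolute degree. Each of the $O(q^c)$ known values is given by an explicit formula, whose evaluation needs only the list of gates. ∎

**Corollary 1.** *Let $k\ge24$. Up to translation and sign, every rational polytope in a unit cube is a coordinate projection of $C_k^n(v)$ for some incomplete game $(N,\mathcal K_{14},v)$.*

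*Proof.* Write each defining inequality with nonnegative integer coefficients on both sides, and divide it by a large power of two. Both sides can then be computed within $[0,1]$ from the variables and the constant $1$, by additions and by halvings $z+z=z'$. A slack variable turns the inequality into one more addition. Use the resulting variables as the symbols of the first coordinate, and apply Theorem 2 with $\omega=1$ and $m=11$. Then project onto the original variables, for one fixed content of the other coordinates. ∎

### 4.2 Extendability

A *program* has finitely many states and a memory of *blocks*, each holding a symbol of $\Sigma$. Every state inspects one block. Depending on its content, the program accepts, rejects, or branches existentially or universally to two possibly equal successors. A successor specifies a new state and a new content of the inspected block. Acceptance is defined inductively, as for alternating machines [9].

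The usual time–space tableau would need $2e$ blocks to simulate $q^e$ steps. The next lemma avoids the factor two.

**Lemma 4.** *Let $\mathcal M$ be a deterministic multitape Turing machine that runs in time $O(q^e)$ on inputs of length at most $q$. Let $q$ be a large power of two. From any such input one can compute, in polynomial time of degree independent of $e$, a program with $e+1$ blocks and $(\log q)^{O(1)}$ states. Started in its initial state on any memory content, this program accepts if and only if $\mathcal M$ accepts the input.*

*Proof.* Choose $L=e\log_2q+O(1)$ so that $\mathcal M$ halts before time $2^L-1$, and let halting configurations repeat. A *fact at time $t<2^L$* is one of the following:

- the state of $\mathcal M$;
- one bit of the position of a head, taken modulo $2^{L+4}$;
- the symbol at offset $\delta$ from a head, provided that $|\delta|\le3\cdot2^j$ for some $j\le L$ with $2^j\mid t$.

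A fact of the last kind is addressed by the $(L+4)$-bit number $16t+(\delta\bmod2^{j+4})$, which fits into $e+1$ blocks. The other facts are addressed by $16t$. The number $j$, the index of the tape or bit, a claimed value of the fact and a bounded number of counters take $O(\log L)$ bits. They are kept in the state.

The program verifies a claimed value by computing it from other facts. Whenever it needs another fact, it guesses the value and branches universally. One branch verifies the guess and may overwrite the memory. The other continues with the memory intact.

Facts at time $0$ are immediate. An input symbol is looked up from the block holding the lowest bits of $\delta$, after setting $j=L$ and checking that $0\le\delta<q$. The input itself is built into the transition table.

Let $t>0$. The state, the head positions and the symbols at offsets $|\delta|\le1$ are determined by the state, the head positions and the symbols at offsets $|\delta|\le2$ at time $t-1$. Positions are processed one bit at a time, with the carry kept in the state.

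For $|\delta|\ge2$, let $D$ be the largest power of two that divides $t$ and is smaller than $|\delta|$. The cell in question was not scanned during the last $D$ steps. Its symbol is therefore the one at time $t-D$ and offset
$$\delta'=\delta+\operatorname{pos}(t)-\operatorname{pos}(t-D),$$
where $\operatorname{pos}$ is the position of the head. This is again a fact.

- If $|\delta|\le2D$, then $|\delta'|\le3D$ and $D\mid t-D$.
- If $|\delta|>2D$, then $D$ is the largest power of two dividing $t$. Hence $|\delta|\le3D$, $|\delta'|\le4D$ and $2D\mid t-D$.

The new address is computed in place. The program changes $j$ so that $2^j=D$, and adds $\operatorname{pos}(t)$ to the offset modulo $16D$, one bit at a time. It then subtracts $D$ from $t$, and subtracts $\operatorname{pos}(t-D)$ from the offset. In the second case it finally increases $j$ by one. A change of $j$ only clears or sign-extends bits.

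Order the facts by time, and at equal times put states and positions before symbols. Each verification uses only earlier facts, so by induction exactly the true claims are accepted. The initial state writes the claim that $\mathcal M$ is in its accepting state at time $2^L-1$. ∎

We turn such a program into a local system of width $2$ with $m=e+2$. One coordinate holds the state and the others hold the blocks. For each state reserve four auxiliary symbols, which is possible for large $q$. Write $y^1,\dots,y^4$ for the word $y$ with its state replaced by these symbols, and $y',y''$ for its successors. Impose
$$\begin{aligned}
&\xi(y)+\xi(y)=\xi(y)&&\text{at an accepting step},\\
&\xi(y)+\xi(y^1)=\xi(y'),\quad\xi(y)+\xi(y^2)=\xi(y'')&&\text{at an existential step},\\
&\xi(y^1)+\xi(y^2)=\xi(y),\quad\xi(y^1)+\xi(y^3)=\xi(y'),\quad\xi(y^2)+\xi(y^4)=\xi(y'')&&\text{at a universal step}.
\end{aligned}\tag{5}$$
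After eliminating the auxiliary unknowns, these say that $\xi(y)=0$, that $\xi(y)\le\min\{\xi(y'),\xi(y'')\}$, and that $\xi(y)\le\xi(y')+\xi(y'')$, respectively. So every solution vanishes on all words from which the program accepts. Conversely, the indicator of the words from which it does not accept extends to a solution.

**Theorem 3.** *There are constants $k_0$ and $C$ such that, for every fixed $k\ge k_0$, no deterministic multitape Turing machine decides in time $O(n^{k-19})$ whether an incomplete game $(N,\mathcal K_{18},v)$ is $C_k^n$-extendable. This holds even if all known values are integers of absolute value at most $n^C$.*

*Proof.* Put $e=k-18$. By the time hierarchy theorem [14], some language is decidable by a multitape machine $\mathcal M$ in time $O(q^e)$, but by none in time $O(q^{e-1})$. Here $q$ is the input length, rounded up to a power of two.

Given an input, form the system (5), and add the rule that $\xi=1$ on all words with the initial state. The system is solvable if and only if $\mathcal M$ rejects. Theorem 2 applies with $\omega=2$, $m=e+2$ and $k=m+16$. It gives a game with $O(q)$ players that is extendable if and only if $\mathcal M$ rejects.

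The reduction takes polynomial time of an absolute degree. For large $k$, an algorithm with running time $O(n^{k-19})$ would therefore decide the language in time $O(q^{e-1})$, a contradiction. ∎

In particular, there is no function $F$ such that extendability is decidable in time $F(k)$ times a fixed polynomial in the input length.

## 5 Values

A payoff rule might avoid Theorem 3 by assuming that an extension exists. This does happen for $\mathcal K_c$, because the $\tau$-value [19] of a $k$-convex game depends only on the singletons, the upper vector and the worth of $N$. We now hide a small part of this information.

**Definition 3.** A vector $\pi\in\mathbb R^n$ is *consistent* with $(N,\mathcal K,v)$ if some $w\in C^n_k(v)$ satisfies $w(\{i\})\le\pi_i\le b_i^w$ for all $i$.

This is a weak requirement. The core of a $k$-convex game contains the core of its convex cover, which is nonempty [18]. Hence the core elements, the nucleolus and the $\tau$-value of every extension are consistent.

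The condition is linear in $(w,\pi)$, so averages of consistent vectors are consistent. This covers the $k$-convex analogues of the average and solidarity $\tau$-values of [4].

In the games below, no known coalition has size between $k$ and $n-2$. By Theorem 1, their extreme games have the form $b-\rho$ and are convex. The Shapley value of a convex game lies in its core [18], so the average Shapley value is covered as well.

**Lemma 5.** *Fix $m\ge12$ and $k=m+18$. Given a solvable local system of width $2$ on $\Sigma^m$ and a word $y$, one can construct in polynomial time a $C^n_k$-extendable game $(N',\mathcal K',v')$ with $n=\Theta(q)$ players and $O(n^{18})$ known values, which are polynomially bounded integers. The construction also gives players $i_0,i_H$ and a number $\Theta$ with $0<v'(N')\le4.01\,\Theta$. Every consistent vector $\pi$ satisfies*
$$\pi_{i_0}=\xi(y),\qquad|\pi_{i_H}-\Theta\,\xi(y)|\le\Theta/100$$
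*for some solution $\xi$.*

*Proof.* Take the game $(N,\mathcal K_{18},v)$ of Theorem 2 for the parameter $k-2$, together with $b$ and $r$ from its construction. Let $J$ be a set of two twins. Let $\Theta=2^H$ be the least power of two with $\Theta\ge100|N|r$.

Form $N'$ by adding players $i_t,i'_t,j_t,j'_t$ for $0\le t\le H$. For real $\theta$, extend $b$ to a vector $b^\theta$ that equals $2^t\theta$ on $i_t,j_t$ and $2^t(1-\theta)$ on $i'_t,j'_t$. Let $\mathcal I$ consist of the sets
$$\{i_t,i'_t\},\quad\{j_t,i'_t\},\quad\{j_t,j'_t\}\quad(t\le H),\qquad\{i_t,j_t,i'_{t+1}\}\quad(t<H).$$
Neither $b^\theta(N')$ nor the sums $b^\theta(I)$, $I\in\mathcal I$, depend on $\theta$. Conversely, by induction on $t$, every extension of $b$ with these sums over $\mathcal I$ is some $b^\theta$.

Keep the values of the subsets of $N$ of size at most $18$, and prescribe
$$\begin{gathered}v'(N')=b^0(N')-r,\qquad v'(N'-i)=v'(N')-b_i\quad(i\in N),\\ v'(J\cup I)=b^0(J\cup I)-r\quad(I\in\mathcal I),\qquad v'(\{i_0,i_0'\})=1,\qquad v'(S_y+i_0)=C_y.\end{gathered}$$
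Since $0\le b_i\le r$ on $N$, we have $0<v'(N')\le4.01\,\Theta$.

To obtain an extension, take a solution $\xi$ and the corresponding polymatroid $\sigma_h$. Let $\rho(S)=\sigma_h(S\cap N)$ if $S\subseteq N+i_0+i_0'$, and $\rho(S)=r$ otherwise. This is a $k$-spanning polymatroid, and $b^{\xi(y)}-\rho$ has all the prescribed values.

Now let $w$ be any $k$-convex extension, and put $\rho=\rho^w$. We have $b^w=b$ on $N$. The known values give $\rho(J)=\rho(J+i)=r$ for all $i\in N$, so $\rho(N)=r$. Since $|N|\ge k$, also $\rho(N')=r$. Hence $\rho(J\cup I)=r$ for $I\in\mathcal I$, which forces $b^w=b^\theta$ for some $\theta$.

It follows that $\rho(\{i_0,i'_0\})=0$, so these two players never change the value of $\rho$. The restriction of $\rho$ to $N$ is therefore $(k-2)$-spanning, and on $N$ the game $b-\rho$ is a $(k-2)$-convex extension of $v$. By Theorem 2, $b(S_y)-\rho(S_y)=C_y-\xi(y)$ for some solution $\xi$. Comparing this with $w(S_y+i_0)=C_y$ gives $\theta=\xi(y)$.

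Finally, the inequalities of Definition 3 read $b_i^\theta-\rho(\{i\})\le\pi_i\le b^\theta_i$. Both claims follow, since $\rho(\{i_0\})=0$ and $\rho(\{i_H\})\le r\le\Theta/100$. ∎

**Theorem 4.** *Consider $C_k^n$-extendable games with $N\in\mathcal K$, $v(N)>0$ and $O(n^{18})$ known values, which are polynomially bounded integers.*

1. *For every sufficiently large fixed $k$, no deterministic multitape Turing machine with running time $O(n^{k-21})$ outputs, for every such game, a vector within $\ell_\infty$-distance $v(N)/10$ of a consistent vector.*
2. *For every fixed $k\ge30$ and infinitely many $n$, there is such a game in which all consistent vectors give a certain player exactly $2^{-T}$, where $T=\Omega(n^{k-19})$.*

*Proof.* 1. Put $e=k-20$ and $m=e+2$, and choose $\mathcal M$ as in the proof of Theorem 3 for this $e$. Apply Lemma 4 to $\mathcal M$ and to the machine with the opposite answers, using disjoint sets of states. Take the rules (5) for both programs.

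Add a new state symbol on which $\xi=1$. For each memory content, require the unknowns of the two initial states to sum to the unknown of the new symbol. Exactly one program accepts, so the system is solvable. Let $y$ be a word with the initial state of the second program. In every solution, $\xi(y)=1$ if $\mathcal M$ accepts and $\xi(y)=0$ otherwise.

Apply Lemma 5. An approximation as in the statement gives $i_H$ more than $\Theta/2$ in the first case and less than $\Theta/2$ in the second. For large $k$ it would thus decide the language in time $O(q^{e-1})$, which is impossible.

2. Put $m=k-18$ and $\Sigma=\{0,\dots,q-1\}$, where $q\ge m$. Regard $y_1,\dots,y_{m-1}$ as the digits of a counter, starting with the least significant, and $y_m$ as a pointer. A word with $y_m=i\in\{1,\dots,m-1\}$ has the following successor $y'$.

- If $y_i<q-1$, increase $y_i$ by one and set the pointer to $1$.
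- Otherwise, set $y_i$ to $0$ and the pointer to $i+1\bmod m$.

Impose $\xi(y)+\xi(y)=\xi(y')$ for these words, and $\xi(y)=1$ when the pointer is $0$. This is a local system of width $2$. The counter increases between consecutive visits of the pointer to $1$, so every run reaches pointer $0$. Hence the system is solvable, and it forces $\xi(y)=2^{-T(y)}$, where $T(y)$ is the length of the run from $y$.

The run from the zero counter with pointer $1$ has length at least $q^{m-1}=q^{k-19}$. Apply Lemma 5 to this word and consider the player $i_0$. ∎

The second part does not depend on a model of computation. In those games, every extension assigns the worth $2^{-T}$ to $\{i_0\}$. So the bound of $O(n^k\log n)$ digits for extreme games, noted after Theorem 1, is optimal up to an additive constant in the exponent.

## 6 Conclusion

When the upper vector is known, the 1-convex extensions of an incomplete game form a translated orthant. Higher in Driessen's hierarchy, $O(n^{18})$ known values can encode a linear system with $n^{k-O(1)}$ unknowns. For large fixed $k$, the linear program of Theorem 1 therefore cannot be replaced by a criterion whose running time has an exponent much below $k$. The same holds for consistent payoff rules when part of the upper vector is unknown.

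The constants were not optimised, and our lower bounds say nothing about small $k$. It would be interesting to find the least $k$ for which Corollary 1 holds, and the least $c$ for which extendability from $\mathcal K_c$ requires time $n^{\Omega(k)}$. The exact time exponent also remains open: it lies between $k-19$ and the $O(k)$ given by linear programming.
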